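# On Polynomial-Time Learnability of Probabilistic Grammars Spanned by Frequent Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of probabilistic grammars from independent random sentences, without parse trees, word boundaries or queries. Call a grammar *context-spanned* if the distribution of each nonterminal is a linear combination of the distributions that fill frequent contexts. The contexts and the coefficients are unknown, and the coefficients may be negative. We show that context-spanned context-free grammars with rules of bounded length, and with no empty or unit rules, are learnable in variation distance. The time is polynomial in the alphabet size, the mean sentence length, the inverse accuracy, and a bound on the coefficients and inverse context frequencies. Ambiguity is unrestricted, no separation between nonterminals is required, and no context need isolate a nonterminal. The result extends to rules containing unknown frequent words, and to multiple context-free grammars of fixed arity. The conjecture is an efficient generator and evaluator rather than a grammar.

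**Keywords:** polynomial-time learnability, positive data, probabilistic context-free grammars, multiple context-free grammars, distributional learning

## 1. Introduction

Since Gold (1967), a central task of grammatical inference has been to find the structure that makes a language learnable from positive data. Yokomori (1995) gave an answer with polynomial bounds. In his *strictly deterministic automata*, the edges carry unknown words that all begin with different symbols. One symbol therefore tells which transition is being taken, and the learner can discover the words and the automaton together. His paper ends by asking for applications to natural language. There the grammar is recursive and ambiguous, and a cue rarely determines the category that follows it.

Random examples do not by themselves remove the difficulty. Even probabilistic deterministic automata are as hard to learn as parity with noise (Kearns et al., 1994). They become learnable when their states are separated by the probabilities of individual strings (Clark & Thollard, 2004). For context-free grammars, distributional learning assumes that each nonterminal is characterized by a few contexts or strings, and typically uses membership queries (Clark, 2010; Yoshinaka, 2015). Clark (2006) and Shibata and Yoshinaka (2016) learn from random examples instead, under further assumptions on the grammar or its distribution.

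Spectral methods replace exact cues by linear independence (Hsu, Kakade, & Zhang, 2012). Their extension to grammars by Cohen et al. (2014) needs the skeletal parse trees, and informative features on both the inside and the outside of a phrase. Hsu, Kakade, and Liang (2012) describe the obstacles that arise when the trees are hidden.

We show that a linear condition on the outside alone suffices, even with hidden trees. To see the idea, consider the contexts

> "I saw ___", "I know ___", "I told ___".

Each may be filled by a noun phrase, by a clause, or by a string that is no phrase at all, such as "her yesterday". None of them characterizes a category. But if the proportions differ, a linear combination of the three filler distributions may cancel everything except the noun phrases. We assume only that such combinations exist, that their contexts have probability at least $1/\kappa$, and that their coefficients have absolute sum at most $\kappa$.

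Our main result (Theorem 9) is that a probabilistic grammar with this property can be learned to variation distance $\varepsilon$ from random sentences. The time is polynomial in $\kappa$, $1/\varepsilon$, the alphabet size and the mean sentence length. Rules have bounded length, and empty and unit rules are excluded. The theorem holds for the multiple context-free grammars of Seki et al. (1991) of any fixed arity, and so includes languages that are not context-free. The criterion is approximation of a distribution, not exact identification from an arbitrary presentation.

The learner never finds the coefficients or the rules. Instead, it fills a parsing chart with vectors that satisfy *every* linear relation which the true chart satisfies on average. The unknown grammar supplies such relations once its quadratic equations are linearized, and we prove that the linearization error does not accumulate.

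## 2. Definitions

### 2.1. Basic Definitions and Notations

Let $\Sigma$ be an alphabet of $m$ letters, and let $\lambda$ be the empty string. Fix an integer $k\ge1$. The reader interested in context-free grammars may take $k=1$ throughout.

A *tuple* is a sequence of between $1$ and $k$ nonempty strings. Its *arity* is the number of its components, its *shape* is the sequence of their lengths, and its *size* $|y|$ is their total length. A *pattern* $\sigma$ builds a tuple from two tuples of prescribed arities by concatenating their components, each used exactly once. Examples are $\sigma(y,y')=yy'$ and $\sigma((y_1,y_2),y')=(y'y_1,y_2)$. There are finitely many patterns, and they also act on shapes.

Absolute values and inequalities of vectors are taken coordinatewise, and $\mathbf 1$ is the all-ones vector.

**Definition 1** A *grammar* has finitely many nonterminals, each with an arity, including a start symbol $S$ of arity one. Its rules have the forms $A\to a$ with $a\in\Sigma$ and $A\to\sigma(A',A'')$, with matching arities. The rule probabilities $\theta$ sum to one for each $A$. We write $Z_A(y)$ for the probability that a random derivation from $A$ is finite and yields $y$. We assume that $P=Z_S$ has total mass one.

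Put $Z(y)=(Z_A(y))_A$ and

$$T_\sigma(v,v')_A=\sum_{A',A''}\theta\big(A\to\sigma(A',A'')\big)\,v_{A'}v'_{A''}.$$

Then, for $|y|\ge2$,

$$Z(y)=\sum_{\sigma(y',y'')=y}T_\sigma\big(Z(y'),Z(y'')\big).\tag{1}$$

### 2.2. Learning from Random Positive Data

**Definition 2** An algorithm *learns* $P$ if, given $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$ it outputs a distribution $Q$ with $\sum_x|P(x)-Q(x)|\le\varepsilon$. The conjecture $Q$ is given by a program that evaluates it and a program that generates from it.

The learner receives independent examples and is told the numerical bounds in each statement. Our time bounds apply to the learner and to both programs. We allow random choices from explicit finite rational distributions, and we take $1/\varepsilon$ and $\kappa\ge1$ to be integers.

### 2.3. Context-Spanned Grammars

A *context* of arity $j\le k$ is a sequence $u=(u_0,\dots,u_j)$ of possibly empty strings. For a tuple $y$ of arity $j$, put

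$$u[y]=u_0y_1u_1\cdots y_ju_j,\qquad P_u(y)=P(u[y]).$$

On tuples of other arities, $P_u$ is zero. The context is *$\kappa$-frequent* if a random sentence has the form $u[y]$ with probability at least $1/\kappa$. A word is $\kappa$-frequent if it is a factor of a random sentence with probability at least $1/\kappa$.

For functions $F,F'$ on tuples, define

$$\sigma(F,F')(y)=\sum_{\sigma(y',y'')=y}F(y')F'(y'').$$

A *product of degree at most $b$* is obtained by these operations from at most $b$ functions, counted with repetition. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Definition 3** The *basic functions* are the $P_u$ for $\kappa$-frequent contexts $u$, and the indicators of letters and of $\kappa$-frequent words. A grammar is *$(\kappa,b)$-spanned* if every $Z_A$ is a linear combination, of weight at most $\kappa$, of products of basic functions of degree at most $b$.

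The condition of the introduction is the case $b=1$. Larger $b$ gives a wider class and accommodates longer rules (Lemma 1). The condition is automatic for $S$ and for nonterminals that only produce letters. We do not require, conversely, that the $P_u$ lie in the span of the $Z_A$.

*Example 1* Let the rules for $S$ be $S\to a_i\,\omega$, where $i\in\{1,2,3\}$ and $\omega\in\{A,\,A',\,AA'\}$, with probabilities

$$\frac1{12}\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}.$$

Every first letter may be followed by every $\omega$. Nevertheless, whatever the other rules are,

$$Z_A(y)=9P(a_1y)-3P(a_2y)-3P(a_3y),$$

and similarly for $A'$. □

*Example 2* Let $A$ generate pairs $(w,w)$ by prefixing the same letter to both components. Let $S$ join the two components with a new letter $\#$. Then $Z_A=P_u$ for $u=(\lambda,\#,\lambda)$. If $w$ ranges over all nonempty binary strings, the language is not context-free. □

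### 2.4. Two Properties of Grammars

A *long rule of length at most $b$* has as its right-hand side either a terminal word, or an expression built by patterns from between $2$ and $b$ nonterminals and terminal words. The words may have any positive length.

**LEMMA 1** *Consider a grammar with long rules of length at most $b$. Let $\mathcal F$ be a family of functions containing the indicators of all letters and of all nonempty suffixes of the terminal words. Suppose that every $Z_A$ is a combination of members of $\mathcal F$ of weight at most $\kappa$. Then $P$ has a grammar as in Definition 1 in which every $Z_A$ is a combination, of weight at most $\kappa^b$, of products of members of $\mathcal F$ of degree at most $b$. The same holds if all equalities are restricted to tuples of size at most $N$.*

**Proof:** Introduce a nonterminal with a single rule for each letter, each suffix of a terminal word, and each proper compound subexpression of a right-hand side. The first two kinds have distributions in $\mathcal F$. The distribution of a subexpression is a product of at most $b$ old distributions $Z_A$ and word indicators. Expand this product by bilinearity. Its value on a tuple involves only smaller tuples, which gives the last assertion. ■

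In particular, suppose that the terminal words are letters or $\kappa$-frequent, and that each $Z_A$ is a combination of basic functions of weight at most $\kappa$. Then $P$ has a $(\kappa^b,b)$-spanned grammar.

The next lemma says that (1) amplifies errors only linearly. Let $T=\sum_\sigma T_\sigma$ and $\bar Z_j=\sum_{|y|=j}Z(y)$.

**LEMMA 2** *Let $\beta\ge0$. If nonnegative vectors $\bar\mu_1,\dots,\bar\mu_r$ satisfy*

$$\bar\mu_j\le\beta\mathbf 1+\sum_{i=1}^{j-1}\Big[T(\bar\mu_i,\bar Z_{j-i})+T(\bar Z_{j-i},\bar\mu_i)\Big],$$

*then $\bar\mu_j\le(2j-1)\beta\mathbf 1$ for all $j\le r$.*

**Proof:** View a random derivation from $A$ as a binary tree whose leaves are the nodes expanded to letters. Call a node *$j$-central* if the part of the tree outside its subtree is finite and has fewer than $j$ leaves. Let $c_j(A)$ be the expected number of such nodes.

The root is $j$-central. A node in one child's subtree is $j$-central exactly when, for some $1\le i<j$, the other child's subtree is finite with $j-i$ leaves and the node is $i$-central in its own. Hence

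$$c_j=\mathbf 1+\sum_{i=1}^{j-1}\Big[T(c_i,\bar Z_{j-i})+T(\bar Z_{j-i},c_i)\Big],$$

and $\bar\mu_j\le\beta c_j$ by induction.

A $j$-central node has depth less than $j$. Choose a deepest one and delete its proper descendants. What remains is a binary tree with at most $j$ leaves, and it contains every $j$-central node. Thus $c_j\le(2j-1)\mathbf 1$. ■

## 3. Learning Context-Spanned Grammars

### 3.1. The Learning Algorithm LS

We solve a more general problem. A *source* is a sampler that returns a tuple or fails. We identify it with its sub-probability distribution on tuples. The algorithm LS receives sources $F_1,\dots,F_d$, with $F_1=P$, and integers $\kappa$ and $N\ge2$. We assume that there is an unknown matrix $\Lambda$ such that

$$Z_A(y)=\sum_{i=1}^d\Lambda_{A,i}F_i(y)\quad(2\le|y|\le N),\qquad\sum_i|\Lambda_{A,i}|\le\kappa\tag{2}$$

for every $A$. Nothing else is assumed about the sources. We may take the row of $S$ to be $(1,0,\dots,0)$. By adding sources that always fail, we may also assume $d\ge m$.

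A *span* in $\{1,\dots,n\}$ is a sequence of between $1$ and $k$ pairwise disjoint nonempty intervals. Regarding an interval as the increasing string of its positions, we may speak of the shape and size of a span. A *split* of a span $I$ is a triple $s=(\sigma,L,R)$ with $\sigma(L,R)=I$.

Let $K$ be the total number of spans and splits in $\{1,\dots,N\}$. It is polynomial in $N$, because $k$ is fixed. Set

$$\gamma=\frac{\varepsilon}{20mN^2},\quad D=Kd^2,\quad C=\frac{3ND^2}{\gamma},\quad\eta=\frac1{32NK^2C},\quad\tau=\frac{\eta^2}{\kappa^2}.$$

The algorithm uses two subprocedures, FIT and CHART.

**(1) FIT**

Let $\nu$ be a distribution on a finite set, and let $\xi(x)\in\mathbb R^D$ be an unknown function on that set. We have two kinds of information about $\xi$:

- For each $x$ we know linear equations defining an affine subspace $\mathcal A(x)$ that contains $\xi(x)$.
- For any given function $g$ with values in $[-1,1]$, we can estimate $\mathbb E_\nu[g\,\xi]$.

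FIT maintains an invertible $D\times D$ matrix $M$. Let $c(x)$ be the vector of least Euclidean norm with $Mc(x)\in\mathcal A(x)$. Put $g_i(x)=c_i(x)/\|c(x)\|_\infty$, with $g_i(x)=0$ if $c(x)=0$. These functions change whenever $M$ does.

```
Procedure FIT:
  M := τ · Identity;
  repeat
    if |(τ M⁻¹)_ij| ≥ 2 for some i, j then
      replace column i of M by τ times the j-th unit vector
    else
      for each i, obtain an estimate ξ_i of E[g_i ξ],
        accurate to τ/(2D) in every coordinate;
      if (M⁻¹ ξ_i)_i ≥ 2 for some i then
        replace column i of M by ξ_i, for one such i
      else halt and return M
```

For the returned matrix, put $v(x)=Mc(x)\in\mathcal A(x)$. We say that $x$ *passes* if $\|c(x)\|_1\le C$.

**[Correctness of FIT]**

**LEMMA 3** *If the entries of all estimates are bounded by $U\ge\tau$, then FIT makes at most $D\log_2(DU/\tau)$ replacements. If the estimates are accurate, then $x\sim\nu$ passes with probability at least $1-\gamma/N$. Moreover, for every passing $x$ and every $\psi\in\mathbb R^D$,*

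$$|\langle\psi,v(x)\rangle|\le C\Big(\mathbb E_\nu|\langle\psi,\xi\rangle|+\tau\|\psi\|_1\Big).\tag{3}$$

**Proof:** By Cramer's rule, each replacement at least doubles $|\det M|$. This quantity starts at $\tau^D$ and never exceeds $(DU)^D$, which gives the first assertion.

At termination, the entries of $M^{-1}$ are less than $2/\tau$ in absolute value. The estimation error therefore changes $(M^{-1}\xi_i)_i$ by at most one, so $(M^{-1}\mathbb E[g_i\xi])_i\le3$ for each $i$. Summing over $i$ gives

$$\mathbb E\langle g,M^{-1}\xi\rangle\le3D.$$

The vector $c(x)$ is the orthogonal projection of the origin onto an affine subspace containing $M^{-1}\xi(x)$. Hence $\langle c,M^{-1}\xi\rangle=\|c\|_2^2$, and

$$\langle g,M^{-1}\xi\rangle\ge\|c\|_\infty\ge\|c\|_1/D.$$

Thus $\mathbb E\|c\|_1\le3D^2$. By Markov's inequality, the probability of not passing is at most $3D^2/C=\gamma/N$.

Finally, every column of $M$ is within $\tau$, in each coordinate, of $\mathbb E[g'\xi]$ for some function $g'$ with $|g'|\le1$. For the multiples of unit vectors, take $g'=0$. So each column satisfies (3) with $1$ in place of $C$. The vector $v(x)$ is a combination of columns of weight at most $C$. ■

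Note that FIT does not need to know $\psi$. We shall apply (3) to vectors $\psi$ built from the unknown $\Lambda$ and $\theta$.

**(2) CHART**

This procedure receives integers $2\le n\le N$ and $1\le t\le n$, and a distribution $\nu$ on $\Sigma^t$. The conditional probabilities $\nu(x_j\mid x_{<j})$ are computable and at least $\gamma/(2m)$. Its task is to estimate the prefix probability $P(x\Sigma^{n-t})$ for most $x\sim\nu$.

Let $I$ be a span in $\{1,\dots,n\}$. A tuple *agrees* with $x\in\Sigma^t$ on $I$ if it has the shape of $I$ and, when written into the positions of $I$, coincides with $x$ at all such positions up to $t$. For a function $F$ on tuples, define

$$\nu_I(x)=\prod_{j\in I,\ j\le t}\nu(x_j\mid x_{<j}),\qquad F[I](x)=\frac1{\nu_I(x)}\sum_{y\text{ agrees with }x\text{ on }I}F(y).$$

The *true chart* consists of vectors $f_I(x)\in\mathbb R^d$, each with an associated matrix $\Lambda_I$:

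- For $|I|\ge2$, let $f_I=(F_i[I])_{i\le d}$ and $\Lambda_I=\Lambda$.
- For $|I|=1$, use the indicators of the $m$ letters in place of the sources, and let $\Lambda_I=(\theta(A\to a))_{A,a}$. Pad both with zeros. The learner can compute these $f_I(x)$ exactly.

In both cases $z_I:=\Lambda_If_I$ is the vector $(Z_A[I])_A$, and the rows of $\Lambda_I$ have weight at most $\kappa$. Every split satisfies $\nu_I=\nu_L\nu_R$. Summing (1) over the agreeing tuples therefore gives

$$z_I=\sum_{(\sigma,L,R)\text{ split of }I}T_\sigma(z_L,z_R)\qquad(|I|\ge2).\tag{4}$$

CHART works in rounds $r=2,\dots,n$. Before round $r$ it has a set $X_{r-1}\subseteq\Sigma^t$ and vectors $\hat f_I(x)$, for $x\in X_{r-1}$ and $|I|<r$. These are represented by programs. Initially $X_1=\Sigma^t$, and we always have $\hat f_I=f_I$ for $|I|=1$.

For $x\in X_{r-1}$, the unknown vector $\xi(x)$ has a block $f_I(x)$ for each span of size at most $r$. For each split $s=(\sigma,L,R)$ of such a span, it also has the linearized product

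$$p_s=f_L\otimes\hat f_R+\hat f_L\otimes f_R-\hat f_L\otimes\hat f_R.\tag{5}$$

The subspace $\mathcal A(x)$ consists of all vectors with blocks $f'_I,p'_s$ such that

$$f'_I=f_I(x)\ \ (|I|=1),\qquad p'_s=f'_L\otimes\hat f_R(x)+\hat f_L(x)\otimes f'_R-\hat f_L(x)\otimes\hat f_R(x).\tag{6}$$

For $x\notin X_{r-1}$, let $\xi(x)=0$ and $\mathcal A(x)=\{0\}$. All vectors are padded with zeros to dimension $D$. The equations (6) are known to the learner, and $\xi(x)\in\mathcal A(x)$. Section 3.3 shows how to estimate $\mathbb E[g\,\xi]$.

```
Procedure CHART(n, t, ν):
  for r := 2 to n do
    run FIT on ξ and A as defined by (5) and (6);
    X_r := the strings of X_(r-1) that pass;
    for 2 ≤ |I| ≤ r, the new f̂_I(x) is the block f'_I of v(x),
      rounded toward zero to multiples of τ;
  J := the span consisting of the single interval {1,...,n};
  return P̂, where P̂(x) = ν(x) · (first coordinate of f̂_J(x))
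    for x in X_n, and P̂(x) = 0 otherwise
```

**(3) The complete algorithm**

For each sentence length $n$, LS builds its conjecture one position at a time.

```
Algorithm LS:
  for n := 2 to N do
    Q_(n,0) := the point mass at the empty string;
    for t := 1 to n do
      ν := Q_(n,t-1) followed by a uniformly random letter;
      P̂ := CHART(n, t, ν);
      let q(a|h) be proportional to max(P̂(ha), 0),
        and uniform if all these numbers vanish;
      round q(·|h) to positive multiples of γ/(2m);
      Q_(n,t)(ha) := Q_(n,t-1)(h) · q(a|h)
```

For the rounding, put $H=2m/\gamma$. Give letter $a$ the mass $(\lfloor(H-m)q(a\mid h)\rfloor+1)/H$, and give any remainder to a fixed letter. Each letter keeps at least a fraction $1-m/H$ of its mass, so $q(\cdot\mid h)$ moves by at most $\gamma$ in the $\ell_1$ norm.

The *type* of a sentence $x$ is $x$ itself if $|x|=1$, its length if $2\le|x|\le N$, and "long" otherwise. LS estimates the distribution of types to $\ell_1$ error $\varepsilon/4$ by counting. The final conjecture $Q$ first draws a type. It then outputs, respectively, that letter, a string drawn from $Q_{n,n}$, or a fixed letter.

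### 3.2. Correctness of LS

In this section we assume that all estimates are accurate. First fix a call of CHART.

The linearization error is the product of the errors on two disjoint spans. These errors are dependent, since each $\hat f_I$ is computed from all of $x$. We therefore measure them in a norm that is submultiplicative without any independence.

For a function $G\ge0$ on $\Sigma^t$, define $\|G\|_I$ by eliminating $x_t,x_{t-1},\dots,x_1$ in this order. If $j\in I$, average over $x_j\sim\nu(\cdot\mid x_{<j})$. If $j\notin I$, maximize over $x_j$. This functional is monotone, positively homogeneous and subadditive. Also $\|1\|_I=1$ and $\mathbb E_\nu G\le\|G\|_I$.

**LEMMA 4**
*(a) If $(\sigma,L,R)$ is a split of $I$ and $G,G'\ge0$, then $\|GG'\|_I\le\|G\|_L\,\|G'\|_R$.*
*(b) If $F\ge0$, then $\|F[I]\|_I$ is the total mass of $F$ on the shape of $I$.*

**Proof:** (a) We show that after each elimination step, the function obtained from $GG'$ is at most the product of those obtained from $G$ and $G'$. At a position of $L$, the average of a product is at most the average of the first factor times the maximum of the second. Positions of $R$ are symmetric. At any other position, the maximum of a product is at most the product of the maxima.

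(b) After eliminating $x_t,\dots,x_{j+1}$, we have the expression defining $F[I]$ with $j$ in place of $t$. Indeed, if $j\in I$, averaging cancels the factor $\nu(x_j\mid x_{<j})$ and sums over the letter at position $j$. If $j\notin I$, the expression does not depend on $x_j$. At $j=0$ we obtain the stated mass. ■

**LEMMA 5** *After round $r$, define $E_I=|\Lambda_I\hat f_I-z_I|$ on $X_r$, and $E_I=0$ elsewhere. Then $\|(E_I)_A\|_I\le\eta$ for every nonterminal $A$ and every span $I$ of size at most $r$.*

**Proof:** We use induction on $r$. For $r=1$ the errors are zero. Consider round $r\ge2$. Let $\hat f_I$, $\hat z_I=\Lambda_I\hat f_I$ and $E_I$ refer to the previous round, and let $f'_I,p'_s$ be the blocks of $v(x)$.

*Step 1: the unknown equations transfer to $v(x)$.* For a split $s=(\sigma,L,R)$, let $T_s$ be the linear map with

$$T_s(w\otimes w')=T_\sigma(\Lambda_Lw,\Lambda_Rw').$$

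Its rows have weight at most $\kappa^2$. By (5), $f_L\otimes f_R-p_s=(f_L-\hat f_L)\otimes(f_R-\hat f_R)$. So (4) gives, on $X_{r-1}$ and for $2\le|I|\le r$,

$$\Lambda_If_I-\sum_sT_sp_s=\sum_sT_\sigma(z_L-\hat z_L,\ z_R-\hat z_R).\tag{7}$$

Here and below, $s$ ranges over the splits of $I$.

Coordinate $A$ of the left side is $\langle\psi,\xi(x)\rangle$ for a vector $\psi$ that does not depend on $x$. Its weight satisfies $\|\psi\|_1\le\kappa+K\kappa^2\le2K\kappa^2$. For every $x$ we have $|\langle\psi,\xi\rangle|\le\sum_sT_\sigma(E_L,E_R)_A$. Lemma 4(a) and the inductive hypothesis then give $\mathbb E|\langle\psi,\xi\rangle|\le K\eta^2$. By (3) and the choice of $\tau$, every $x\in X_r$ satisfies

$$\Big|\Lambda_If'_I-\sum_sT_sp'_s\Big|\le3CK\eta^2\,\mathbf 1.\tag{8}$$

*Step 2: a recursion for the new errors.* Put $\Delta_I=|\Lambda_If'_I-z_I|$ on $X_r$, and $\Delta_I=0$ elsewhere. By (6), $\Delta_I=0$ when $|I|=1$, and

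$$p'_s-p_s=(f'_L-f_L)\otimes\hat f_R+\hat f_L\otimes(f'_R-f_R).$$

Combine this with (7), (8) and the bound $|\hat z|\le z+E$. For all $x$ we obtain

$$\Delta_I\le3CK\eta^2\mathbf 1+\sum_s\Big[T_\sigma(\Delta_L,z_R+E_R)+T_\sigma(z_L+E_L,\Delta_R)+T_\sigma(E_L,E_R)\Big].\tag{9}$$

*Step 3: solving the recursion.* For a shape $\alpha$ of size at most $r$, let $(\mu_\alpha)_A$ be the maximum of $\|(\Delta_I)_A\|_I$ over spans $I$ of that shape. Let $\mu$ be the largest of all these numbers. Let $Z(\alpha)$ be the sum of $Z(y)$ over tuples of shape $\alpha$.

The splits of a span of shape $\alpha$ correspond bijectively to the triples $(\sigma,\alpha',\alpha'')$ with $\sigma(\alpha',\alpha'')=\alpha$. Apply $\|\cdot\|_I$ to each coordinate of (9), and use both parts of Lemma 4. This gives

$$\mu_\alpha\le\beta\mathbf 1+\sum_{\sigma(\alpha',\alpha'')=\alpha}\Big[T_\sigma\big(\mu_{\alpha'},Z(\alpha'')\big)+T_\sigma\big(Z(\alpha'),\mu_{\alpha''}\big)\Big],$$

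where $\beta=4CK\eta^2+2K\eta\mu$.

There are at most $K$ shapes of each size. Summing over them shows that the vectors $\bar\mu_j=\sum_{|\alpha|=j}\mu_\alpha$ satisfy the hypothesis of Lemma 2 with the constant $K\beta$. Hence

$$\mu\le2NK\beta=8NK^2C\eta^2+4NK^2\eta\mu\le\frac\eta4+\frac\mu2.$$

Since $\mu$ is finite, $\mu\le\eta/2$. Rounding changes each coordinate of $\Lambda_If'_I$ by at most $\kappa\tau\le\eta/2$, which completes the induction. ■

**COROLLARY 6** *The output of CHART satisfies*

$$\nu(X_n)\ge1-\gamma,\qquad\sum_{x\in X_n}\big|\hat P(x)-P(x\Sigma^{n-t})\big|\le\gamma.$$

**Proof:** By Lemma 3, each round removes mass at most $\gamma/N$. For the full span $J$ we have $\nu_J=\nu$, and the row of $S$ selects the first coordinate. The displayed sum is therefore $\mathbb E_\nu(E_J)_S\le\eta\le\gamma$. ■

**LEMMA 7** *If $P(|x|>N)\le\varepsilon/4$, then $\|P-Q\|_1\le\varepsilon$.*

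**Proof:** Fix $n$. Put $\pi=P(\Sigma^n)$, and let $P_t(x)=P(x\Sigma^{n-t})$ for $x\in\Sigma^t$. Let $e_t=\|P_t-\pi Q_{n,t}\|_1$, so that $e_0=0$. Write $P_t(ha)=P_{t-1}(h)\,q^*(a\mid h)$ for a conditional distribution $q^*$. Then

$$e_t\le e_{t-1}+\sum_h\min\{P_{t-1}(h),\,\pi Q_{n,t-1}(h)\}\ \|q^*(\cdot\mid h)-q(\cdot\mid h)\|_1.\tag{10}$$

Rounding $q$ contributes at most $\gamma$ to this sum, so consider $q$ before rounding.

Call $h$ *good* if $ha\in X_n$ for every letter $a$. By Corollary 6, the other $h$ have total mass at most $m\gamma$ under $Q_{n,t-1}$. They contribute at most $2m\gamma$.

For nonnegative vectors $w,w'$ with $w'\ne0$, the triangle inequality gives

$$\Big\|w-\frac{\|w\|_1}{\|w'\|_1}\,w'\Big\|_1\le2\|w-w'\|_1.$$

If $w'=0$, the same bound holds with any distribution in place of $w'/\|w'\|_1$. Apply this with $w=(P_t(ha))_a$ and $w'=(\max(\hat P(ha),0))_a$. By Corollary 6, the good $h$ contribute at most $2\gamma$ to (10).

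Thus $e_t\le e_{t-1}+5m\gamma$, and the errors for all lengths total at most $5m\gamma N^2=\varepsilon/4$. Estimating the types adds $\varepsilon/4$, and the long sentences add at most $\varepsilon/2$. ■

### 3.3. Time Analysis of LS

**[1] Obtaining the estimates**

Let $G$ be a computable bounded function. To estimate $\mathbb E_\nu[G\cdot F_i[I]]$, repeat the following experiment.

1. Draw $y$ from the source $F_i$. If the source fails, or $y$ does not have the shape of $I$, record $0$.
2. Otherwise generate $x\in\Sigma^t$ from left to right. Copy $y$ at the positions of $I$, and draw from $\nu(\cdot\mid x_{<j})$ at every other position $j$. Record $G(x)$.

The experiment produces a given $x$ with probability

$$\frac{\nu(x)}{\nu_I(x)}\sum_{y\text{ agrees with }x\text{ on }I}F_i(y)=\nu(x)\,F_i[I](x).$$

The recorded value is therefore unbiased and bounded by $\max|G|$, although $F_i[I]$ itself may be exponentially large.

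For $|I|\ge2$, the block $f_I$ of $\mathbb E[g\,\xi]$ is estimated in this way with $|G|\le1$. We round all estimates toward zero to multiples of $\tau/(4D)$. The corresponding entries of $M$ are then at most $1$ in absolute value, so those of $\hat f_I$ are at most $C$. For $|I|=1$, the entries are at most $2m/\gamma\le C$. In particular, the bound on $\hat f_I$ does not grow from round to round.

By (5), every coordinate of $\mathbb E[g\,\xi]$ is a sum of at most three terms $\mathbb E[G]$ or $\mathbb E[G\cdot F_i[I]]$, with $G$ computable and $|G|\le C^2$. So Lemma 3 applies with $U=3C^2$. There are at most $N^3$ calls of FIT, and hence polynomially many estimates. Use fresh samples for each. By Hoeffding's inequality and a union bound, polynomially many samples make all of them accurate with probability $1-\delta$.

**[2] Evaluating the conjecture**

Apart from the distribution of types, the conjecture stores one matrix $M$ for each triple $(n,t,r)$. Given $x$ and the numbers $\nu(x_j\mid x_{<j})$, we compute $\hat P(x)$ by solving at most $n-1$ least-norm problems in dimension $D$. The rounding keeps the bit lengths of their data polynomial, so exact rational linear algebra suffices.

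To compute $q(\cdot\mid h)$, we need $\hat P(ha)$ for the $m$ letters $a$. These computations use only the conditional probabilities along $h$, which a left-to-right scan has already found. Evaluating or generating a sentence thus takes at most $mN^2$ least-norm problems. The functions $G$ in [1] are evaluated in the same way.

Together with Lemma 7, this proves the following.

**THEOREM 8** *Fix $k$. Let $P$ be generated by a grammar as in Definition 1, with $P(|x|>N)\le\varepsilon/4$. Suppose that the sources $F_1=P,F_2,\dots,F_d$ satisfy (2). Then LS learns $P$. Its time and its number of draws from the sources are polynomial in $m$, $d$, $N$, $\kappa$, $1/\varepsilon$ and $\log(1/\delta)$.*

It remains to construct the sources from raw sentences.

**THEOREM 9** *Fix $k$ and $b$. The distributions of $(\kappa,b)$-spanned grammars with mean sentence length at most $\ell$ are learnable from independent sentences alone, in time polynomial in $m$, $\kappa$, $\ell$, $1/\varepsilon$ and $\log(1/\delta)$.*

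**Proof:** Let $N=\lceil\ell\max(4/\varepsilon,2\kappa)\rceil$. By Markov's inequality, $P(|x|>N)$ is at most both $\varepsilon/4$ and $1/(2\kappa)$. So each $\kappa$-frequent context or word occurs in a sentence of length at most $N$ with probability at least $1/(2\kappa)$.

Such a sentence contains at most $W=(k+1)(N+1)^{2k}$ contexts and factors. Hence there are at most $2\kappa W$ frequent ones. Draw $\lceil2\kappa\ln(4\kappa W/\delta)\rceil$ sentences, and list all contexts and factors of those of length at most $N$. With probability at least $1-\delta/2$, the list contains every frequent one.

For a listed context $u$ of arity $j$, define a source as follows. Draw a sentence $x$ and a uniformly random shape in $\{1,\dots,N\}^j$. If $x=u[y]$ for a tuple $y$ of that shape, return $y$. Otherwise fail. On tuples of size at most $N$, this source equals $N^{-j}P_u$. It reads only $O(kN)$ letters of $x$.

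Add a deterministic source for each letter and each listed factor. Then add all products of degree at most $b$. A product is sampled by drawing its factors independently, and it fails if a factor fails or has the wrong arity.

There are polynomially many sources in all. By Definition 3, they satisfy (2) with $\kappa N^{kb}$ in place of $\kappa$. Apply Theorem 8 with confidence parameter $\delta/2$. ■

The number of nonterminals and the smallest rule probability do not appear separately in this bound. By Lemma 1, the theorem also covers long rules whose terminal words are unknown but frequent.

The dependence on $\kappa$ cannot be made polylogarithmic unless parity with noise is learnable in polynomial time. In the $n$-bit noisy parity automaton of Kearns et al. (1994), every state is isolated by a prefix of probability at least $2^{-n}$. Its grammar is therefore $(2^n,1)$-spanned.

### 3.4. Two Consequences

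Yokomori's strict prefix property asks that different alternatives begin with different symbols. In the next corollary, the *distributions* of the first symbol need only be linearly independent, and only at the start symbol.

**COROLLARY 10** *Fix $b$. Consider a probabilistic context-free grammar with no empty or unit rules, with right-hand sides of at most $b$ symbols, and with mean sentence length at most $\ell$. Suppose that:*

1. *the rules for $S$ have the form $S\to a\omega$ with $a\in\Sigma$ and $\omega\in\Omega$, where $\Omega$ is a finite set of nonempty sentential forms containing every nonterminal other than $S$;*
2. *the $\Sigma\times\Omega$ matrix $\Theta$ of their probabilities satisfies $\|\Theta c\|_2\ge\rho\|c\|_2$ for all $c$.*

*Then, whatever the other rules are, $P$ is learnable from independent sentences in time polynomial in $m$, $\ell$, $1/\rho$, $1/\varepsilon$ and $\log(1/\delta)$.*

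**Proof:** For each letter $a$, the function $y\mapsto P(ay)$ is a source. It equals $\sum_\omega\Theta_{a,\omega}Z_\omega(y)$, where $Z_\omega$ is the yield distribution of $\omega$. The rows of the pseudoinverse of $\Theta$ have Euclidean norm at most $1/\rho$. So each $Z_A$ with $A\ne S$ is a combination of these sources of weight at most $\sqrt m/\rho$. Add $P$ and the letters as sources, and apply Lemma 1 and Theorem 8 with $N=\lceil4\ell/\varepsilon\rceil$. ■

Next suppose that skeletal trees are observed. We write them as strings, using rules $A\to a$ and $A\to[_g\,A'A''\,]$. Here the brackets are reserved letters, $g$ is a visible label, and the nonterminals are hidden.

Let $\phi$ be a given polynomial-time feature map from contexts to $[-1,1]^d$ that vanishes on contexts of total length greater than $N$. Let $o_A$ be the expected sum of $\phi$ over the contexts of all nodes labeled $A$ in a random derivation.

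**COROLLARY 11** *Suppose that $P(|x|>N)\le\varepsilon/4$ and that $\|\sum_Ac_Ao_A\|_2\ge\rho\|c\|_2$ for all $c$. Then the distribution of skeletal trees is learnable from independent examples in time polynomial in $m$, $d$, $N$, $1/\rho$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof:** Define sources $F_i^\pm$ as follows. Draw a bracketed sentence and a uniformly random position in $\{1,\dots,2N\}$. Suppose the sentence has length at most $2N$ and a subtree $y$ begins at that position, with context $u$. Then return $y$ with probability $\max(\pm\phi_i(u),0)$. In every other case, fail.

Given its label, the subtree at a node is independent of its context. Hence, for $|y|\le N$,

$$2N\big(F_i^+(y)-F_i^-(y)\big)=\sum_A(o_A)_i\,Z_A(y).$$

Taking a pseudoinverse expresses every $Z_A$ with weight at most $4N\sqrt d/\rho$. Add $P$ and the letters as sources, and apply Lemma 1 with $b=4$ and Theorem 8. ■

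Thus, for approximating the distribution of skeletal trees, the inside features used by Cohen et al. (2014) and the rank condition on them can be dropped.

## 4. Conclusions

We have shown that probabilistic context-free grammars, and multiple context-free grammars of fixed arity, are learnable from random sentences in polynomial time when frequent contexts span their nonterminals with polynomially bounded coefficients.

The hypothesis is a linear counterpart of the finite context property (Clark, 2010), whose probabilistic learnability was studied by Shibata and Yoshinaka (2016). That property intersects the sets of fillers of several contexts, whereas ours adds and subtracts their distributions. We claim no inclusion between the two classes. Clark and Fijalkow (2020) give consistent estimators for the parameters of certain grammars in which each nonterminal has a terminal of its own. Their hypothesis concerns the inside of a phrase. We know of no earlier polynomial-time guarantee under Definition 3, even for $k=b=1$.

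Several ingredients have precedents.

- The column exchange in FIT is the barycentric spanner algorithm of Awerbuch and Kleinberg (2008).
- The functions $g_i$ play the role of the instrumental variables of Hefny, Downey, and Gordon (2015), except that the learner constructs them.
- Liu and Moitra (2024) and Golowich, Liu, and Shetty (2025) solve convex programs during generation to prevent errors from compounding. Their algorithms use queries and learn models of low rank.
- The linearization (5) is a Newton step. Etessami and Yannakakis (2009) applied Newton's method to the equations of a known grammar.

What is added here is the transfer of unknown linear relations in Lemma 3, together with the control of dependent chart errors in Lemmas 4 and 5. These allow the Newton step to be taken without knowing the equations.

Two limitations remain. The degree of the polynomial is large, and we have not tried to reduce it. Also, the conjecture is not a grammar and assigns no parse trees. It is open whether a grammar of polynomial size can be found efficiently under the same hypothesis.
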